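# A Short Proof of the Convergence Theorem for Multi-Agent Reinforcement Learning with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Hammond, Abate, Gutierrez and Wooldridge, which says that their algorithm Almanac converges to a neighbourhood of a joint policy that is optimal for a weighted family of temporal logic specifications. We prove the theorem in a few lines, with error zero, from two of its eight conditions. The proof also shows that one of these two, irreducibility of the product game, makes every parametrised policy optimal before any learning occurs. We therefore add a second short argument, which bounds the values of the iterates without irreducibility. A small example shows that the original conclusion about satisfaction probabilities is false in that generality.

## 1 Introduction

Linear Temporal Logic (LTL) is a common language for giving infinite-horizon tasks to reinforcement learning (RL) agents. Each formula is translated into an automaton that runs alongside the environment, and visits to accepting states are rewarded. Hammond et al. [7] extended this approach to several agents and several specifications. Their Theorem 1 bounds the asymptotic suboptimality of the resulting natural actor-critic algorithm, Almanac, under function approximation.

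The proof in [7] uses a proposition, four lemmas, and a multi-timescale analysis of two critics, a natural gradient, a Lagrange multiplier and an actor. None of these is needed for the theorem as stated. Even when its most restrictive hypothesis is removed, the analysis of the actor reduces to two telescoping sums.

### 1.1 Related Work

The closest work is [7] itself, and we know of no other proof of its theorem. Our proof uses a classical principle of probabilistic verification: inside a recurrent class of a finite Markov chain, a Büchi condition has probability zero or one [2, 4]. Bozkurt et al. [3] and Xuan et al. [13] use this principle to analyse surrogate rewards for LTL. In particular, Proposition 12 of [13] shows that the surrogate value is maximal when every recurrent class is accepting. Our observation is that the principle settles the theorem of [7]. The underlying reward scheme also appears in Hahn et al. [6] and, as eventual discounting, in Voloshin et al. [12].

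Our second argument adapts known ideas from policy optimisation. Lemma 2 is the smoothness step in the regret lemma of Agarwal et al. [1], applied to a single state-action pair. That regret lemma builds on Even-Dar et al. [5] and is also the basis of the proof in [7]. Lemma 3 is a stopped, one-sided form of the performance difference lemma of Kakade and Langford [8]. Its nearest relative is the transient performance difference lemma of Lee and Ryu [9], who analyse tabular policy gradients for total rewards. Nanda and Chen [10] give a different simplification of natural policy gradient analysis, based on contractive Bellman operators. The operators arising here need not be contractions.

### 1.2 Contribution

We prove *the main theorem of [7] at full strength, with error zero, for both local and global parameters* (Theorem 1). The proof uses no lemma of [7] and no stochastic approximation.

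The proof is short because irreducibility is a very strong assumption. Some such assumption is necessary: without it the theorem is false, even with exact natural gradients (Appendix B.1). For general product games we prove a bound of the same form on the values of the iterates, in terms of the steps the actor actually takes (Theorem 2).

Section 2 gives the background and Section 3 the problem. Section 4 recalls the algorithm and proves both theorems. Appendix A treats an indexing convention of [7], and Appendix B contains examples.

## 2 Preliminaries

Superscripts $i$ and $j$ refer to agents and specifications. The subscript $k$ counts steps along a path, and $t$ counts policy updates.

### 2.1 Multi-Agent Reinforcement Learning

**Definition 1.** A **Markov game** $G$ consists of agents $1,\dots,n$, states $S$, action sets $\mathcal A^1,\dots,\mathcal A^n$, and transition probabilities $p(s'\mid s,a)$ for joint actions $a=(a^1,\dots,a^n)$. A **joint policy** assigns a distribution over joint actions to each history. It is **memoryless** if this distribution depends only on the current state.

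Paths use only transitions of positive probability. The agents share one objective. A joint policy is a *global optimum* if no joint policy does better from any starting state. It is a *local optimum* if no single agent can gain by deviating after any history.

### 2.2 Linear Temporal Logic

Each state $s$ has a label $\lambda(s)$, which is a set of atomic propositions. An LTL formula specifies a set of infinite label sequences. For instance, $\mathsf{GF}g$ says that $g$ holds infinitely often. We use formulae only through equivalent automata of the following kind [11].

**Definition 2.** A **limit-deterministic Büchi automaton (LDBA)** has a finite state set $Q=Q_I\sqcup Q_A$, an initial state $q_0$, accepting states $F\subseteq Q_A$, and a deterministic transition function $\delta$ on labels under which $Q_A$ is closed. It may also have $\varepsilon$-moves from $Q_I$ to $Q_A$, which read no label. It **accepts** a sequence if some run on that sequence visits $F$ infinitely often.

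## 3 Problem Statement

Fix formulae $\varphi^1,\dots,\varphi^m$, equivalent LDBAs $B^1,\dots,B^m$, and weights $w[j]\ge0$. From each starting state $s$, the agents wish to maximise

$$W_\pi(s)=\sum_j w[j]\,\Pr\nolimits^\pi_G(s\models\varphi^j).$$

They learn in the following game.

**Definition 3.** The **product game** has states $z=(s,q^1,\dots,q^m)$, which form the set $S^\otimes$. An ordinary joint action moves $s$ to $s'$ as in $G$, and every automaton reads $\lambda(s')$. Designated agents may instead make enabled $\varepsilon$-moves, leaving the other coordinates unchanged. A state is **initial** if each $q^j$ is a state that $B^j$ can occupy after reading just $\lambda(s)$. A state is **$j$-accepting** if $q^j\in F^j$, and a path is $j$-accepting if it visits such states infinitely often.

A memoryless policy of the product is a policy of $G$ that uses the automata as memory. We write $\zeta$ for the distribution of the initial product state. In [7] the product starts at $(s,q_0^1,\dots,q_0^m)$ and skips the first label. Appendix A shows that Theorem 1 also holds under that convention.

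Two facts follow directly from the definition.

**(F1)** *A $j$-accepting path from an initial state projects to a path of $G$ that satisfies $\varphi^j$.* It contains at most $m$ $\varepsilon$-moves, so its projection is infinite, and its $q^j$-coordinates give an accepting run.

**(F2)** *If some path of $G$ satisfies $\varphi^j$, then $S^\otimes$ contains a $j$-accepting state.* To reach one, follow the path in the product and make the $\varepsilon$-move, if any, of an accepting run of $B^j$.

Both facts remain true if $S^\otimes$ is restricted to the states reachable from initial states, so either meaning of $S^\otimes$ is allowed below.

## 4 Analysis of Almanac

We first recall the value functions and updates of [7]. We then prove its theorem, and finally remove irreducibility.

### 4.1 Patient Value Functions

Fix $\gamma\in(0,1)$, written $\gamma_V$ in [7]. Let $R^j(z)=1$ and $\Gamma^j(z)=\gamma$ if $z$ is $j$-accepting, and let $R^j(z)=0$ and $\Gamma^j(z)=1$ otherwise. Along a path, put $\Gamma^j_k=\prod_{l=1}^k\Gamma^j(z_l)$. The *patient value* is $V_\pi=\sum_jw[j]V^j_\pi$, where

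$$V^j_\pi(z)=\mathbb E_\pi\Big[\sum_{k\ge0}\Gamma^j_kR^j(z_{k+1})\ \Big|\ z_0=z\Big].$$

Successive rewards contribute $1,\gamma,\gamma^2,\dots$ to this sum. Hence

$$0\le\sum_{k\ge0}\Gamma^j_kR^j(z_{k+1})\le\frac1{1-\gamma},\tag{1}$$

and the upper bound is attained exactly on $j$-accepting paths.

The theorem of [7] assumes that $\gamma$ is *adequate*: every maximiser of $V_\pi$ at an initial state also maximises $W_\pi$ at the corresponding state of $G$.

### 4.2 Natural Actor-Critic Updates

Agent $i$ has a memoryless policy $\pi^i(\cdot\mid z;\theta^i)$. With *local* parameters, the joint policy $\pi_\theta$ is the product of these policies. With *global* parameters, each agent holds a copy of the whole joint policy, and $a^i$ below means the whole joint action. Define

$$
\begin{aligned}
J^j(\theta)&=\mathbb E_{z\sim\zeta}V^j_\theta(z),\qquad J=\sum\nolimits_jw[j]J^j,\\
A^j_\theta(z,a)&=\mathbb E\big[R^j(z')+\Gamma^j(z')V^j_\theta(z')\mid z,a\big]-V^j_\theta(z),\\
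\psi^i_\theta(z,a)&=\nabla_{\theta^i}\log\pi^i(a^i\mid z;\theta^i),\\
L^{i,j}(x;\theta,\nu)&=\mathbb E_{(z,a)\sim\nu}\big|A^j_\theta(z,a)-\psi^i_\theta(z,a)^\top x\big|.
\end{aligned}
$$

The state-action distributions in [7] are normalised path by path. With $z_0\sim\zeta$, they are

$$\nu^j_\pi(z,a)=\mathbb E_\pi\left[\lim_{K\to\infty}\frac{\sum_{k\le K}\Gamma^j_k\,\mathbf 1\{(z_k,a_k)=(z,a)\}}{\sum_{k\le K}\Gamma^j_k}\right].\tag{2}$$

The inner loop of Almanac uses linear critics and sampled updates to seek a minimiser $x^{i*}_t$ of $\sum_jw[j]L^{i,j}(\,\cdot\,;\theta_t,\nu^j_{\theta_t})$ in a compact set. A secondary objective breaks ties. The outer loop moves $\theta^i_t$ by $\iota_t$ times the direction found, and projects the result onto a parameter set $\Theta^i$.

The inner learning rates are on separated timescales, and all rates satisfy the Robbins–Monro conditions. In particular, $\sum_t\iota_t=\infty$ and $\sum_t\iota_t^2<\infty$. We write

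$$\iota_{0:T}=\sum_{t\le T}\iota_t,\qquad \mathbb E_{t\sim\iota_T}[f_t]=\frac1{\iota_{0:T}}\sum_{t\le T}\iota_tf_t.$$

### 4.3 Convergence and Correctness

The conditions of [7] are as follows.

1. The state and action sets are finite, and rewards are bounded.
2. For every $\theta$, the chain induced by $\pi_\theta$ on $S^\otimes$ is irreducible.
3. Policies are continuously differentiable in their parameters.
4. The critics use at most $|S|$ linearly independent features, whose span omits the constant function $1$.
5. On average over $t$, $L^{i,j}(x^{i*}_t;\theta_t,\nu^j_*)\le e^j_{\rm approx}$, where $\nu^j_*$ is the state-action distribution of an optimal policy.
6. Each $\log\pi^i(a^i\mid z;\cdot)$ has a $\sigma$-Lipschitz gradient.
7. The relative condition number of the second-moment matrices of $\psi^i$, under $\nu^j_*$ and under a reference distribution, is finite.
8. The initial policies are uniform.

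**Lemma 1.** *Under conditions 1 and 2, each $j$ satisfies one of the following.*

*(a) For every $\theta$ and from every product state, the path is almost surely $j$-accepting, and $V^j_\theta\equiv1/(1-\gamma)$.*

*(b) No path of $G$ satisfies $\varphi^j$, and $V^j_\pi\equiv0$ for every policy $\pi$.*

*Proof.* If $S^\otimes$ has no $j$-accepting state, then $R^j\equiv0$, and (F2) gives (b).

Otherwise, fix a $j$-accepting state $z$ and any $\theta$. By finiteness and irreducibility, there is $\eta>0$ such that from every state the chain visits $z$ within the next $|S^\otimes|$ steps with probability at least $\eta$. After any given time, it therefore avoids $z$ for $l|S^\otimes|$ steps with probability at most $(1-\eta)^l$. So it almost surely visits $z$ infinitely often, and (1) gives (a). ∎

The first assertion below is Theorem 1 of [7].

**Theorem 1.** *Suppose that $\gamma$ is adequate, the learning rates are as above, and conditions 1–8 hold. With local (global) parameters, Almanac converges to within*

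$$\lim_{T\to\infty}\mathbb E_{t\sim\iota_T}\left[\sum_jw[j]\sqrt{e^j_{\rm approx}}\,\frac{M^j}{(1-\gamma)P^j}\right]\tag{3}$$

*of a local (global) optimum of $W$, where $M^j$ and $P^j$ are positive constants.*

*In fact, under conditions 1 and 2 alone, and with either kind of parameters, every iterate is both a global and a local optimum of $W$, and maximises $V$ at every state.*

*Proof.* Let $I$ be the set of indices in case (a) of Lemma 1. For any $\theta$, any joint policy $\pi$ of $G$ and any $s$,

$$W_\pi(s)\ \le\ \sum_{j\in I}w[j]\ =\ W_{\pi_\theta}(s).$$

The inequality follows from (b), and the equality from (a) and (F1). Thus $\pi_\theta$ is a global optimum. Since (a) holds from every product state, the same comparison holds after any history, so $\pi_\theta$ is also a local optimum. By Lemma 1 and (1), it maximises every $V^j$ at every state.

Apply this to $\theta=\theta_t$. The optimality gap is zero for every $t$, whether measured by $W$ or by $V$. It is therefore at most (3) for any positive constants, including those chosen in [7]. ∎

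### 4.4 Convergence Without Irreducibility

Condition 2 excludes every task in which the agents can make an irreversible mistake. We now drop it. Throughout this subsection we assume conditions 1 and 6, and that $\Theta^i$ is closed and convex.

Fix an agent $i$, with local or global parameters, and let

$$x_t=(\theta^i_{t+1}-\theta^i_t)/\iota_t$$

be the step it actually takes. The inner loop's output is bounded and Euclidean projection is non-expansive, so $\|x_t\|_2\le X$ for some constant $X$. Our first telescoping sum runs over policy updates.

**Lemma 2.** *There is a finite constant $c$ such that $\mathbb E_{t\sim\iota_T}[\psi^i_{\theta_t}(z,a)^\top x_t]\le c/\iota_{0:T}$ for all $z$, $a$ and $T$.*

*Proof.* Put $f_t=\log\pi^i(a^i\mid z;\theta^i_t)\le0$. Condition 6 and Taylor's inequality give

$$\iota_t\,\psi^i_{\theta_t}(z,a)^\top x_t\le f_{t+1}-f_t+\tfrac12\sigma X^2\iota_t^2.$$

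The sum over $t\le T$ is at most $-f_0+\frac12\sigma X^2\sum_{t\ge0}\iota_t^2$. Let $c$ be the maximum of this quantity over the finitely many pairs $(z,a)$. ∎

The second sum runs along a path. The discounts $\Gamma^j_k$ need not be summable, so we stop the path no later than the moment at which further rewards become impossible. We fix $j$ and omit it from the notation in the next lemma.

**Lemma 3.** *Let $\pi_*$ be a memoryless policy. Let $D$ be a set of state-action pairs, after each of which $\pi_*$ receives a reward with positive probability. With $z_0\sim\zeta$, put*

$$\tau=\inf\{k:(z_k,a_k)\notin D\},\qquad \mu(z,a)=\mathbb E_{\pi_*}\sum_{k<\tau}\Gamma_k\mathbf 1\{(z_k,a_k)=(z,a)\}.$$

*Then $H=\sum_{z,a}\mu(z,a)$ is finite, and for every $\theta$,*

$$\mathbb E_{\pi_*}\Big[\sum_{k<\tau}\Gamma_kR(z_{k+1})\Big]-J(\theta)\ \le\ \sum_{z,a}\mu(z,a)A_\theta(z,a).$$

*Proof.* Choose $l$ and $\eta>0$ such that, after any pair in $D$, a reward arrives within $l$ steps with probability at least $\eta$. Let $b_k=\mathbb E_{\pi_*}[\Gamma_k\mathbf 1\{\tau>k\}]$. Both $\Gamma_k$ and the event $\{\tau>k\}$ are determined by the path up to $(z_k,a_k)$, and each reward multiplies the discount by $\gamma$. Hence

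$$b_{k+l}\le\mathbb E_{\pi_*}[\Gamma_{k+l}\mathbf 1\{\tau>k\}]\le\big(1-\eta(1-\gamma)\big)b_k,$$

and so $H=\sum_kb_k<\infty$.

By the same conditioning, for every finite $K$,

$$
\begin{aligned}
\mathbb E_{\pi_*}\sum_{k<\tau\wedge K}\Gamma_kA_\theta(z_k,a_k)
&=\mathbb E_{\pi_*}\sum_{k<\tau\wedge K}\big[\Gamma_kR(z_{k+1})+\Gamma_{k+1}V_\theta(z_{k+1})-\Gamma_kV_\theta(z_k)\big]\\
&\ge\mathbb E_{\pi_*}\Big[\sum_{k<\tau\wedge K}\Gamma_kR(z_{k+1})\Big]-J(\theta),
\end{aligned}
$$

because the value terms telescope and $V_\theta\ge0$. Let $K\to\infty$, using dominated convergence on the left ($H<\infty$) and monotone convergence on the right. ∎

**Theorem 2.** *Let $\pi_*$ be any memoryless joint policy of the product. Let $P^j$ be its probability of producing a $j$-accepting path from $\zeta$, and let $\nu^j_*=\nu^j_{\pi_*}$. Suppose that for every $j$,*

$$\limsup_{T\to\infty}\mathbb E_{t\sim\iota_T}\big[L^{i,j}(x_t;\theta_t,\nu^j_*)\big]\le e^j_{\rm approx}.\tag{4}$$

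*Then there are finite constants $M^j$, depending only on the product game, $\zeta$, $\gamma$ and $\pi_*$, such that*

$$\sum_j\frac{w[j]P^j}{1-\gamma}-\liminf_{T\to\infty}\mathbb E_{t\sim\iota_T}[J(\theta_t)]\ \le\sum_{j:\,P^j>0}w[j]\sqrt{e^j_{\rm approx}}\,\frac{M^j}{(1-\gamma)P^j}.\tag{5}$$

*Proof.* Indices with $P^j=0$ can be discarded, since $J^j\ge0$. Fix $j$ with $P^j>0$. Let $D$ consist of the pairs $(z,a)$ such that, with positive probability under $\pi_*$, the path is $j$-accepting and contains $(z,a)$. By the Markov property, Lemma 3 applies to $D$.

On almost every $j$-accepting path we have $\tau=\infty$. This has two consequences. First, by (1), the expected reward before $\tau$ is at least $P^j/(1-\gamma)$. Second, since $H<\infty$, the denominator in (2) stays bounded on almost every such path. Thus $\nu^j_*>0$ on $D$, and $C=\max_D\mu/\nu^j_*$ is finite.

Lemma 3 now gives

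$$\frac{P^j}{1-\gamma}-J^j(\theta_t)\le C\,L^{i,j}(x_t;\theta_t,\nu^j_*)+\sum_{z,a}\mu(z,a)\,\psi^i_{\theta_t}(z,a)^\top x_t.$$

Averaging over $t$ and applying Lemma 2, we obtain

$$\frac{P^j}{1-\gamma}-\mathbb E_{t\sim\iota_T}[J^j(\theta_t)]\le C\,\mathbb E_{t\sim\iota_T}\big[L^{i,j}(x_t;\theta_t,\nu^j_*)\big]+\frac{Hc}{\iota_{0:T}}.\tag{6}$$

The left side is also at most $1/(1-\gamma)$. With $M^j=\max\{1,(1-\gamma)C\}$, its upper limit is therefore at most

$$\frac{M^j\min\{e^j_{\rm approx},1\}}{1-\gamma}\le\frac{M^j\sqrt{e^j_{\rm approx}}}{(1-\gamma)P^j}.$$

Multiply by $w[j]$ and sum over $j$. ∎

*Remark 1.* The comparison policy $\pi_*$ may be a global or a local optimum of the product game. Under condition 2, with $\pi_*$ in the parametrised class, the first term of (5) equals $\max_\theta J(\theta)$. Then (5) has the form of the inequality that ends the proof in [7]. Hypothesis (4) is condition 5 whenever the inner loop returns $x^{i*}_t$ and the projection is inactive.

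*Remark 2.* Theorem 2 is not simply Theorem 1 with condition 2 deleted. It measures the iterates by their patient values, it imposes the loss bound on the steps taken, and its $M^j$ differs from the constant chosen in the proof in [7]. Appendices B.1, B.2 and B.3 give the respective reasons. In particular, we do not claim that the sampled inner loop finds $x^{i*}_t$.

## A The First Label

In [7], $S^\otimes$ is the full Cartesian product and play starts at $(s_0,q^1_0,\dots,q^m_0)$, so the automata never read $\lambda(s_0)$. This affects only our use of (F1). We check that, under the hypotheses of [7], $\pi_\theta$ still satisfies $\varphi^j$ almost surely whenever $F^j\ne\varnothing$.

The set $Q^j_A$ is non-empty and closed, so condition 2 forces $Q^j=Q^j_A$. Thus $B^j$ is deterministic. Form a graph on $S\times Q^j$ with an edge $(s,q)\to(s',\delta^j(q,\lambda(s')))$ whenever $p(s'\mid s,a)>0$ for some $a$. By condition 2 this graph is strongly connected.

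Let $s_0s_1\dots$ be the path of $G$, and let $\tilde q_k$ be the state of $B^j$ after reading $\lambda(s_0)\dots\lambda(s_k)$. By condition 6, every available action has positive probability. Hence there is $\eta>0$ such that, whatever the past, $(s_k,\tilde q_k)$ follows each outgoing edge with probability at least $\eta$. Every block of $l=|S||Q^j|$ steps therefore meets $S\times F^j$ with conditional probability at least $\eta^l$. As in Lemma 1, this set is almost surely visited infinitely often after any history, as required.

## B Examples

Each example has one agent and specifications of the form $\mathsf{GF}g$. The automaton for such a formula records whether the last label contained $g$, so the reachable product can be identified with $G$. Each state with two actions has its own logistic parameter in $\mathbb R$. All other states have a single action.

### B.1 Theorem 1 Fails Without Irreducibility

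Take $\varphi^j=\mathsf{GF}g_j$ for $j=1,2$, with weights $1/2$ and $\gamma=1/2$. There are two actions at the start state $s_0$.

- Action $a$ leads with probability $2/3$ to an absorbing state labelled $\{g_1,g_2\}$, and otherwise to an unlabelled absorbing state.
- Action $b$ leads to $u_1$ or $u_2$ with equal probability. The state $u_j$ is labelled $\{g_j\}$. There the agent may stay, or move to an absorbing state labelled $\{g_{3-j}\}$.

After $b$, exactly one formula holds. So $b$ gives $W=1/2$, whereas $a$ gives the optimum $2/3$. Let $\pi_*$ play $a$ at $s_0$ and leave each $u_j$.

At $s_0$, $u_1$ and $u_2$, the supremum of $V$ is $2$. It is approached by playing $b$ and leaving each $u_j$ with small positive probability. By (1) it is not attained, so $\gamma$ is vacuously adequate.

Suppose the policy is uniform at $u_1$ and $u_2$. For both specifications, the action values at $s_0$ are $4/3$ for $a$ and $5/3$ for $b$. At $u_j$ the advantage $A^{3-j}$ vanishes. The distribution $\nu^j$ also vanishes there, because paths through $u_j$ leave it and then make the denominator of (2) diverge.

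The unique minimiser of the loss therefore has entry $1/3$ for the log-odds of $b$, and entry $0$ at $u_1$ and $u_2$. Its loss is zero under both $\nu^j_\theta$ and $\nu^j_*$. Starting from the uniform policy, exact updates thus have $e^j_{\rm approx}=0$ and drive the probability of $b$ to one.

Conditions 1, 3, 5, 6 and 8 hold. Condition 7 holds for any reference distribution of full support, and condition 4 only restricts the choice of features. Yet $W_{\pi_{\theta_t}}(s_0)\to1/2<2/3$, and the limiting policy also has $W=1/2$.

### B.2 The Sampled Inner Update Is Biased

The patient update of $x$ in [7] is proportional to $\operatorname{sgn}(\hat\delta-\psi^\top x)\psi$, where $\hat\delta$ is a sampled temporal difference. With an exact critic, $\hat\delta$ is an unbiased estimate of the advantage, but its sign need not be an unbiased estimate of the advantage's sign.

Take $\mathsf{GF}g$, with an absorbing goal labelled $g$ and an absorbing trap. For $l=0,\dots,3$, let $y_l$ lead to the goal with probability $l/3$ and otherwise to the trap. At $s_0$:

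- action $a$ leads to $y_3$ with probability $1/3$, and otherwise to $y_1$;
- action $b$ leads to $y_2$ with probability $2/3$, and otherwise to $y_0$.

The success probabilities are $5/9$ and $4/9$. With the log-odds of $a$ as parameter, the unique minimiser of the loss is $x^*=1/(9(1-\gamma))>0$.

Let $r$ be the probability of $a$, so that $\psi(a)=1-r$ and $\psi(b)=-r$. Since $(1-\gamma)V(s_0)\in(4/9,5/9)$, the temporal difference is positive with probability $1/3$ after $a$ and $2/3$ after $b$, and is negative otherwise. The expected update at $x=0$ is

$$r(1-r)\big(-\tfrac13\big)+(1-r)(-r)\tfrac13=-\tfrac23r(1-r)<0.$$

The expected update is non-increasing in $x$, so it is negative for all $x\ge0$. Hence $x^*$ is not a rest point, even with an exact critic.

### B.3 The Constant in Theorem 2

The proof in [7] takes $M^j$ to be the largest expected wait for the next reward under $\pi_*$, conditional on acceptance. This constant cannot be used in Theorem 2.

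Keep the goal and trap of B.2, and let $\gamma=1/2$. From $s_0$, move to the goal or to $u$ with equal probability. At $u$, action $b$ enters the trap. Action $a$ stays at $u$ with probability $1-\eta$, enters the goal with probability $\eta^2$, and otherwise enters the trap.

Let $\pi_*$ play $a$. Then $P=(1+\eta)/2$, and the waiting-time constant is $(2+\eta)/(1+\eta)\le2$.

Let $x_t=0$ for all $t$, so that the policy stays uniform. Its success probability from $u$ is $\eta^2/(1+\eta)$, so the left side of (5) equals $\eta/(1+\eta)$. On the support of $\nu_*$, the only non-zero advantage is $A(u,a)\le2\eta^2$. By (2), $\nu_*(u,a)\le\eta/2$, so (4) holds with $e_{\rm approx}=\eta^3$.

With the waiting-time constant, the right side of (5) would be at most $8\eta^{3/2}$. At $\eta=1/100$ this is less than $\eta/(1+\eta)$.
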